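\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}

\title{The mean field limit of Nash equilibria under a terminal state constraint: scalar states with positive spillovers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study open-loop $N$-player games with idiosyncratic and common noise. Each player controls the volatility of a scalar state at a quadratic cost and must end above a floor almost surely. The drift is a bounded nonnegative function of the other players' states and controls, and it vanishes when they have all fallen to the floor and stopped taking idiosyncratic risk. Under Lipschitz-type assumptions, we prove that every Nash equilibrium respects the floor \emph{at all times}, up to $O(1/N)$. Consequently, no solution with nonzero drift of the mean field game (MFG) with terminal state constraint is a limit of Nash equilibria. For smooth convex costs and weak coupling we identify the limit, with rate $N^{-1/2}$, as the unique solution of an MFG with a running state constraint. We also prove existence and uniqueness of the exact Nash equilibrium for large $N$ in two weakly coupled subclasses, one with interaction through states and one through controls. The effect is strategic. In an example, the MFG with terminal constraint is the limit of feasible $\eps_N$-equilibria with exponentially small $\eps_N$, while the unique exact equilibria converge to a different and strictly more costly limit.
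\end{abstract}

{\small\noindent\textit{Keywords:} Mean field games, state constraints, convergence of Nash equilibria, common noise, borrowing constraints.\smallskip

\noindent\textit{AMS Mathematics Subject Classification 2020:} 49N80, 91A15, 93E20.}

\section{Introduction}
Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Their purpose is to describe the Nash equilibria of large symmetric games. Campi, Di Persio and Vardanyan \cite{CDV} have recently studied MFGs with common noise in which the players control their volatility, interact through the dynamics and the costs, and must end in a given convex set almost surely. They derive the model from an $N$-player game whose equilibria are expected to converge to it.

In this paper we show that this expectation fails for a class of their models, and we find the correct limit when the costs are convex and the coupling is weak. The state of player $i$ is real valued and satisfies
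\[
dX^i_t=b(m^i_t)\,dt+\alpha^i_t\,dW^i_t+\beta^i_t\,dW^0_t,\qquad X^i_0=a>0,\qquad X^i_T\ge0,
\]
where $m^i_t$ is an empirical average over the states and controls of the other players. She pays a quadratic cost for moving $(\alpha^i,\beta^i)$ away from a natural level $(\sigma,\sigma_0)$ with $\sigma\neq0$, and a Lipschitz terminal cost. The drift $b\ge0$ is a bounded spillover, or income. It vanishes if all other players are at or below the floor and take no idiosyncratic risk. The limiting problem proposed in \cite{CDV} has two steps:
\begin{enumerate}
\item (Optimality condition) For a given flow adapted to $W^0$, minimize the cost subject to $X_T\ge0$.
\item (Consistency condition) Require the flow to be generated by the optimal state and control, conditionally on $W^0$.
\end{enumerate}
We prove that in the first step the constraint has to be replaced by $X_t\ge0$ for all $t$.

With no convexity or smallness assumption, every open-loop Nash equilibrium satisfies $X^i_t\ge -C/N$ (Theorem \ref{th:floor}), whereas every solution of the above MFG with nonzero drift goes below the floor (Theorem \ref{th:fail}). For smooth convex costs and weak coupling, both MFGs have a unique solution, and Nash equilibria converge at rate $N^{-1/2}$ to the solution with running constraint (Theorem \ref{th:conv}). In two weakly coupled subclasses with no interaction in the costs, the exact Nash equilibrium exists and is unique for large $N$ (Theorem \ref{th:exist}).

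The mechanism is as follows. In the MFG a player can hedge her future income, and she borrows against it. With finitely many players that income depends on noises she cannot hedge, so what matters is its worst case. This worst case is endogenous. The others can guarantee the income by switching off their volatility on a rare event, and in Section \ref{sec:appl} they do so at an exponentially small cost. The main point is that optimizing players never provide such a guarantee. We prove this by a variational argument which needs no regularity or Markov property of the equilibrium. The second ingredient is a Lipschitz estimate for the constrained best response in terms of the \emph{square root} of the income.

Without constraints, Lacker \cite{La} and Fischer \cite{Fi} show that limits of approximate open-loop equilibria solve the MFG in a suitable sense, and Djete \cite{Dj} treats interaction through controls. Bayraktar and Horikawa \cite{BH} obtain rates when both volatilities are controlled. Nutz, San Martin and Tan \cite{NST} exhibit games with several MFG solutions, some of which are not limits of Nash equilibria. Campi and Fischer \cite{CF} give a degenerate game with absorption in which an MFG solution does not induce approximate equilibria. Here the MFG solution and the Nash equilibria can both be unique, and the equilibria converge to the solution of a different problem.

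MFGs with running constraints are studied by Cannarsa and Capuani \cite{CC} and by Porretta and Ricciardi \cite{PR}. Hua and Luo \cite{HL} treat a terminal constraint by decoupling fields. Daudin \cite{Da} proves convergence for a cooperative problem with almost sure constraints.

For a single agent with \emph{exogenous} income, it is classical that the worst income path determines the borrowing limit; see Aiyagari \cite{Ai} and Carroll \cite{Ca}. We detect this worst case by changing the drift of the untraded noises, as El Karoui and Quenez do in \cite{EQ}. Weston \cite{We} observes that admissibility constraints behave discontinuously when an endowment becomes replicable in a limit. The control problem in our limiting MFG is of the no-borrowing type studied by He and Pag\`es \cite{HP}, El Karoui and Jeanblanc \cite{EJ}, and Mostovyi and S\^irbu \cite{MS}.

Our results do not contradict the theorems of \cite{CDV}, which concern the MFG itself, and they do not affect its portfolio application, which has no interaction in the drift. We do not treat multidimensional states or closed-loop strategies.

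The paper is organized as follows. Section \ref{sec:set} describes the games. Section \ref{sec:main} contains the four theorems. Section \ref{sec:appl} applies them to a model of risk management. The appendix proves existence of Nash equilibria for interaction through states.

\section{Setting}\label{sec:set}
Let $W^0,W^1,\dots$ be independent $d$-dimensional Brownian motions on $[0,T]$, and put $B^i=(W^i,W^0)$. The game with $N\ge2$ players uses the augmented filtration of $W^0,\dots,W^N$. The MFG uses that of $B=(W,W^0)$, where $W=W^1$. Either is denoted by $(\F_t)$, and $(\F^0_t)$ is the filtration of $W^0$. We write $\mathcal H^2$ for the progressively measurable processes in $L^2(dt\otimes d\Prob)$, with scalar product $\langle\cdot,\cdot\rangle$. The norms of $\mathcal H^2$ and $L^2(\Prob)$ are both denoted by $\|\cdot\|$, and the Euclidean scalar product by $xy$.

A profile is a vector $\bu=(u^1,\dots,u^N)$ of $\R^{2d}$-valued controls $u^i=(\alpha^i,\beta^i)\in\mathcal H^2$. The states solve
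\begin{equation}\label{eq:state}
X^i_t=a+\int_0^t\iota^i_s\,ds+\int_0^tu^i_s\,dB^i_s,\qquad \iota^i_t=b(m^i_t),\qquad m^i_t=\frac1{N-1}\sum_{k\ne i}g(X^k_t,\alpha^k_t).
\end{equation}
With $\bar\sigma=(\sigma,\sigma_0)\in\R^{2d}$, the costs are
\[
J^i(\bu)=\tfrac12\|u^i-\bar\sigma\|^2+\E\,\phi(X^i_T,n^i),\qquad n^i=\frac1{N-1}\sum_{k\ne i}X^k_T .
\]
The following assumptions are in force throughout, with a constant $L\ge1$.
\begin{enumerate}
\item[(A1)] $g:\R\times\R^d\to\R^{d'}$ is $C^1$ and $|g(y)|+|\nabla g(y)|+|\nabla g(y)y|\le L$.
\item[(A2)] $b:\R^{d'}\to[0,L]$ is $L$-Lipschitz. For some $\delta_0\ge0$, we have $b(\int g\,d\mu)=0$ for every probability measure $\mu$ carried by $(-\infty,\delta_0]\times\{0\}$.
\item[(A3)] $a>0$, $\sigma\ne0$, and $\phi:\R^2\to\R$ is $L$-Lipschitz and $C^1$ in its first variable.
\end{enumerate}
These data satisfy the standing assumptions of \cite{CDV}, and \eqref{eq:state} has a unique solution. Some results also use the next assumption, in which $\kappa$ measures the coupling.
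\begin{enumerate}
\item[(A4)] $\phi(\cdot,n)$ is convex with $L$-Lipschitz derivative, and $\sqrt b$ and $\phi_x(x,\cdot)$ are $\kappa$-Lipschitz.
\end{enumerate}
The letter $C$ denotes constants that depend only on $L,T,a,\bar\sigma$.

\begin{defi}
In the \emph{terminal game} the constraint of player $i$ is $X^i_T\ge0$ a.s. In the \emph{running game} it is $X^i_t\ge0$ for all $t$, a.s. In either game, $\bu$ is an \emph{$\eps$-Nash equilibrium} if all constraints hold and $J^i(\bu)\le J^i(v,\bu^{-i})+\eps$ whenever $(v,\bu^{-i})$ satisfies the constraint of player $i$. For $\eps=0$ it is a \emph{Nash equilibrium}.
\end{defi}

An \emph{income} is a progressively measurable process $\iota$ with values in $[0,L]$. For $v\in\mathcal H^2$ and $n\in L^2(\F_T)$ we set
\[
X^{v,\iota}_t=a+\int_0^t\iota_s\,ds+\int_0^tv_s\,dB_s,\qquad \J(v;\iota,n)=\tfrac12\|v-\bar\sigma\|^2+\E\,\phi(X^{v,\iota}_T,n),
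\]
\[
\K(\iota)=\{v: X^{v,\iota}_t\ge0\text{ for all }t\},\qquad \K_T(\iota)=\{v:X^{v,\iota}_T\ge0\}.
\]
Both sets are closed, convex and contain $0$. When we consider player $i$, $B$ stands for $B^i$.

\begin{defi}
A solution of the \emph{terminal MFG} is a triple $(u,m,n)$ such that:
\begin{enumerate}
\item (Optimality condition) $u=(\alpha,\beta)$ minimizes $\J(\cdot\,;b(m),n)$ over $\K_T(b(m))$;
\item (Consistency condition) with $X=X^{u,b(m)}$, we have $m_t=\E[g(X_t,\alpha_t)|\F^0_t]$ for a.e.\ $t$, and $n=\E[X_T|\F^0_T]$.
\end{enumerate}
The \emph{running MFG} is defined in the same way with $\K$ in place of $\K_T$.
\end{defi}

The terminal MFG is that of \cite[Definition 2.1]{CDV} with $\mathcal D=[0,\infty)$. We need one auxiliary notion.

\begin{defi}
A profile is a \emph{flow-taking equilibrium} if each $u^i$ minimizes $\J(\cdot\,;\iota^i,n^i)$ over $\K(\iota^i)$. A profile is \emph{rational} if it is a Nash equilibrium of one of the two games or a flow-taking equilibrium.
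\end{defi}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] If $v\in\K_T(\iota)$, then $X^{v,\iota}\ge-LT$.
\item[(ii)] For $s\in[0,1]$, we have $X^{(1-s)v,\iota}\ge(1-s)X^{v,\iota}+sa$.
\item[(iii)] For every probability measure $\mu$, we have $b(\int g\,d\mu)\le2L^2\int\min\{1,(x-\delta_0)^++|\alpha|\}\,d\mu$.
\item[(iv)] Let player $j$ deviate to $v=(\tilde\alpha,\tilde\beta)$, and let $\tilde\iota^k$ be the new incomes. Then, pathwise,
\[
\Delta:=\max_k\sup_t\Big|\int_0^t(\tilde\iota^k_s-\iota^k_s)\,ds\Big|\le\frac CN\int_0^T\big|g(X^{v,\iota^j}_t,\tilde\alpha_t)-g(X^j_t,\alpha^j_t)\big|\,dt .
\]
In particular $\Delta\le C/N$. The new states satisfy $|\tilde X^j-X^{v,\iota^j}|\le\Delta$ and $|\tilde X^k-X^k|\le\Delta$ for $k\neq j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take conditional expectations. Property (ii) follows from $\iota\ge0$. For (iii), compare $\mu$ with its image under $(x,\alpha)\mapsto(x\wedge\delta_0,0)$. For (iv), let $\Delta_t$ be defined as $\Delta$ with the supremum taken up to time $t$. Then
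\[
|\tilde m^k_t-m^k_t|\le L\Delta_t+\frac1{N-1}\big|g(X^{v,\iota^j}_t,\tilde\alpha_t)-g(X^j_t,\alpha^j_t)\big|,
\]
and Gronwall's lemma applies.
\end{proof}

\section{The limit of the Nash equilibria}\label{sec:main}
\subsection{Nash equilibria satisfy a running constraint}

\begin{theo}\label{th:floor}
Assume \emph{(A1)--(A3)}.
\begin{enumerate}
\item[(i)] Every Nash equilibrium of the terminal game satisfies $X^i_t\ge-C/N$ for all $i$ and $t$, a.s.
\item[(ii)] If $\delta_0>0$, then for $N\ge C(1+1/\delta_0)$ the terminal game and the running game have the same Nash equilibria.
\end{enumerate}
\end{theo}

We first show that an optimizing player can be driven to the floor arbitrarily fast through her own noise. The proof lets her sell a small lottery on that noise and then scale down her control to absorb the loss.

\begin{lemma}\label{lem:crash}
There is a constant $C_0$, depending only on $L,T,a,\bar\sigma$, with the following property. Let $N\ge C_0$ and $\delta=C_0/N$, and let $\bu$ be rational. Fix a player $j$, times $s_0<s_1$ and $\lambda>0$. Put
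\[
\tau=\inf\{t\ge s_0:X^j_t\le\delta\}\wedge s_1,\qquad Z=\mathcal E\Big(-\lambda\int\one_{(s_0,\tau]}\frac{\sigma}{|\sigma|}\,dW^j\Big).
\]
Then
\begin{equation}\label{eq:crash}
\E[Z_T(\tau-s_0)\,|\,\F_{s_0}]\le\frac C\lambda\Big((X^j_{s_0})^++\frac1\delta\Big).
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $j$ and write $G=\int u\,dB$. On $\{X_{s_0}\le\delta\}$ there is nothing to prove. Let $A\in\F_{s_0}$ with $A\subset\{X_{s_0}>\delta\}$. For $\ell>1$ let $\vartheta=\tau\wedge\inf\{t:Z_t\ge\ell\}$. On $A$ we have $X\ge\delta$ on $[s_0,\vartheta]$. Define
\[
w=\lambda\one_A\one_{(s_0,\vartheta]}Z\frac\sigma{|\sigma|},\qquad M_t=\int_0^tw\,dW=\one_A(1-Z_{t\wedge\vartheta}),\qquad\Theta=\int_0^T|w_t|\,dt,
\]
\[
\Gamma=2|M_\vartheta|+\int_{s_0}^\vartheta|M_t|\,dt+\gamma\delta\Theta,\qquad \gamma=\frac{|\sigma|}{2K},\qquad K=L(4+2LT)+\frac{T|\bar\sigma|^2}2 .
\]
The variable $\Gamma$ is bounded, is $\F_\vartheta$-measurable and vanishes off $A$. Since $\E|M_t|\le2\Prob(A)$,
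\begin{equation}\label{eq:Gamma}
\E\Gamma\le(4+2T)\Prob(A)+\gamma\delta\,\E\Theta .
\end{equation}
Let $\rho=\eps\Gamma/X_\vartheta$ on $A$ and $\rho=0$ elsewhere, with $\eps>0$ so small that $\eps\Gamma/\delta\le1/2$. Consider the deviation
\[
v=u+\eps(w,0)\ \text{ on }[0,\vartheta],\qquad v=(1-\rho)u\ \text{ on }(\vartheta,T].
\]

\emph{Step 1: the deviation is allowed.} We have $X^{v,\iota}=X+\eps M$ on $[0,\vartheta]$, and
\begin{equation}\label{eq:after}
X^{v,\iota}_t=X_t+\eps M_\vartheta-\rho(G_t-G_\vartheta)=(1-\rho)X_t+\eps(\Gamma+M_\vartheta)+\rho\int_\vartheta^t\iota_s\,ds,\qquad t\ge\vartheta .
\end{equation}
By (A1), $|g((1-\rho)y)-g(y)|\le2L\rho$ for all $y$. Hence the integral in Lemma \ref{lem:basic}(iv) is at most $C(\eps\Gamma+\eps\Theta+\rho)\le C\eps\Gamma/\delta$, and so $\Delta\le C\eps\Gamma/C_0$. This constant $C$ does not depend on $C_0$. We fix $C_0$ so that $\Delta\le\eps\Gamma/2$.

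Since $|M_\vartheta|\le\Gamma/2$, \eqref{eq:after} gives $X^{v,\iota}-\Delta\ge(1-\rho)X$ on $[\vartheta,T]$. On $A$ and for small $\eps$, we also have $X^{v,\iota}-\Delta\ge0$ on $[s_0,\vartheta]$. Nothing changes before $s_0$ or off $A$. Thus $v$ is allowed for each of the three kinds of rational profile.

\emph{Step 2: its cost.} On $[0,\vartheta]$ the running cost changes by $\eps\E\int_0^T(\alpha-\sigma)w\,dt+O(\eps^2)$. By convexity, it increases by at most $\frac12T|\bar\sigma|^2\E\rho$ on $(\vartheta,T]$. The terminal cost increases by at most
\[
L\,\E\big[\eps|M_\vartheta|+\rho|G_T-G_\vartheta|+2\Delta\big].
\]
The increment $G_T-G_\vartheta$ is conditionally centered and at least $-X_\vartheta-LT$. Therefore $\E[|G_T-G_\vartheta|\,|\,\F_\vartheta]\le2(X_\vartheta+LT)$. Using optimality, dividing by $\eps$ and letting $\eps\to0$, we obtain
\begin{equation}\label{eq:foc}
0\le\E\int_0^T\alpha w\,dt-|\sigma|\,\E\Theta+\frac K\delta\,\E\Gamma .
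\end{equation}
By It\^o's isometry, and because $G_\vartheta-G_{s_0}\ge-X_{s_0}-LT$ on $A$,
\[
\E\int_0^T\alpha w\,dt=-\E[\one_A(G_\vartheta-G_{s_0})Z_\vartheta]\le\E[\one_A(X_{s_0}+LT)].
\]
With \eqref{eq:Gamma} and \eqref{eq:foc}, this gives $\frac12|\sigma|\,\E\Theta\le\E[\one_A(X_{s_0}+C/\delta)]$. As $\ell\to\infty$, $\E\Theta$ increases to $\lambda\E[\one_AZ_T(\tau-s_0)]$. This proves \eqref{eq:crash}.
\end{proof}

Next we make all the opponents of one player collapse. They may recover through their income or through the common noise, so the operation has to be repeated. With $\delta$ as above, put
\[
\zeta^k_t=\min\{1,(X^k_t-\delta)^++|\alpha^k_t|\}.
\]

\begin{lemma}\label{lem:collapse}
Let $N\ge C_0$, let $\bu$ be rational, and fix $i$, $t<T$ and $\eps>0$. There is $\Q\sim\Prob$, equal to $\Prob$ on $\F_t$, under which $B^i$ is an $(\F_s)$-Brownian motion and $\E^\Q\int_t^T\zeta^k_s\,ds\le\eps$ for all players $k\ne i$.
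\end{lemma}
\begin{proof}
Divide $[t,T]$ into periods $[t_l,t_{l+1}]$ of length $h<1$. Divide each $[t_l,t_l+h^2]$ into $N-1$ slots, one for each player $k\ne i$. We define $\Q$ forward in time by Girsanov's theorem, with bounded drifts.

On the slot $[s_0,s_1]$ of player $k$, use the density $Z$ of Lemma \ref{lem:crash}, and call its stopping time $\tau^k_l$. Let $S^k_l=\{X^k_{\tau^k_l}\le\delta\}$. By \eqref{eq:crash},
\[
\Q\big((S^k_l)^c\,\big|\,\F_{s_0}\big)\le\min\Big\{1,\ \frac{C((X^k_{s_0})^++1/\delta)}{\lambda(s_1-s_0)}\Big\}.
\]
Since $\Q$ is already defined on $\F_{s_0}$, dominated convergence lets us choose $\lambda$ with $\Q(S^k_l)\ge1-h$. On $[t_l+h^2,t_{l+1}]$, give the noise $W^k$ of each player $k\neq i$ the drift $-h^{-2}\alpha^k/|\alpha^k|$, with $0/0=0$. The noises $W^0$ and $W^i$ are never changed.

Fix $k$ and drop this index. Outside her intervals $[s_0,\tau_l]$, the process $X_s-Ls$ is a local $\Q$-supermartingale. It is bounded below by Lemma \ref{lem:basic}(i). On each of those intervals $X\wedge\delta$ is constant. Hence $U_s=X_s\wedge\delta-Ls$ is a bounded $\Q$-supermartingale on $[t,T]$.

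Let $s\in[t_l+h^2,t_{l+1}]$. On $S_l$ we have $X_{\tau_l}-L\tau_l=U_{\tau_l}$, so Fatou's lemma gives
\[
\E^\Q[\one_{S_l}(X_s-\delta)^+]=\E^\Q[\one_{S_l}(X_s-Ls-U_s)]\le\E^\Q[\one_{S_l}(U_{\tau_l}-U_s)]\le\E^\Q[U_{t_l}-U_{t_{l+1}}].
\]
After integration in $s$ the sum over $l$ telescopes and is at most $Ch$. Keeping the drift $-h^{-2}|\alpha|$ of $X$ in the same application of Fatou's lemma gives
\[
h^{-2}\,\E^\Q\Big[\one_{S_l}\int_{t_l+h^2}^{t_{l+1}}|\alpha_s|\,ds\Big]\le\delta+2LT .
\]
There are at most $T/h$ periods, so these integrals also contribute at most $Ch$. Finally $\zeta\le1$, so the slots and the events $S_l^c$ contribute at most $2Th$. It suffices to take $h$ small.
\end{proof}

\begin{prop}\label{prop:dev}
Let $\bu$ be rational. Let $\tilde X^i$ be the state of player $i$ in $(v,\bu^{-i})$, and suppose $\tilde X^i_T\ge0$. Then $\tilde X^i\ge-C/N$. If $\delta_0>0$ and $N\ge C(1+1/\delta_0)$, then $\tilde X^i\ge0$.
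\end{prop}
\begin{proof}
For $N<C_0$ use Lemma \ref{lem:basic}(i). Otherwise, Lemma \ref{lem:basic}(iii) and (iv) give
\[
\tilde\iota^i\le c_N+\frac{2L^2}{N-1}\sum_{k\ne i}\zeta^k,\qquad c_N=2L^2(\delta+C/N-\delta_0)^+ .
\]
Take $\Q$ from Lemma \ref{lem:collapse}. Then $\int_t^\cdot v\,dB^i$ is a local $\Q$-martingale bounded below by $-\tilde X^i_t-2LT$. For $A\in\F_t$ it follows that
\[
0\le\E^\Q[\one_A\tilde X^i_T]\le\E[\one_A(\tilde X^i_t+c_NT)]+2L^2\eps .
\]
Since $\eps$ and $A$ are arbitrary, $\tilde X^i_t\ge-c_NT$ a.s. Path continuity gives this for all $t$ at once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:floor}]
Part (i) is Proposition \ref{prop:dev} with $v=u^i$. In the situation of (ii), the proposition shows that at a rational profile the two constraints of player $i$ allow the same controls. Hence a Nash equilibrium of either game is one of the other.
\end{proof}

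\subsection{The terminal MFG is not the limit}

\begin{theo}\label{th:fail}
Assume \emph{(A1)--(A3)}. Let $(\hat u,\hat m,\hat n)$ solve the terminal MFG, with state $\hat X$, and suppose that $b(\hat m)$ is not zero $dt\otimes d\Prob$-a.e. Then $\Prob(\hat X_t<0)>0$ for some $t\in(0,T)$. For this $t$, there is no sequence of Nash equilibria of the terminal game with $N\to\infty$ along which $\frac1N\sum_i\delta_{X^i_t}$ converges in distribution to $\mathcal L(\hat X_t|\F^0_t)$.
\end{theo}
\begin{proof}
We use the backward formulation of \cite{CDV}. Put $I_t=\int_0^tb(\hat m_s)\,ds$ and $\bar a=a+\E I_T$. By martingale representation, $\hat\xi=\hat X_T$ minimizes
\[
\E\big[\tfrac12(\xi-a-I_T-\bar\sigma B_T)^2+\phi(\xi,\hat n)\big]
\]
over all $\xi\in L^2$ with $\xi\ge0$ and $\E\xi=\bar a$. Let $\Pi=\hat\xi-a-I_T-\bar\sigma B_T+\phi_x(\hat\xi,\hat n)$. Then $\E[\Pi(\xi-\hat\xi)]\ge0$ for all such $\xi$. The choices $\xi=\bar a\one_A/\Prob(A)$ give $\Pi\ge h:=\E[\Pi\hat\xi]/\bar a$. Hence $\Pi=h$ on $\{\hat\xi>0\}$, and $\hat\xi\le(h'+\bar\sigma B_T)^+$ for a constant $h'$. Therefore
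\[
\hat X_t\le\E[(h'+\bar\sigma B_T)^+|\F_t]-\E[I_T-I_t|\F^0_t].
\]
Choose $t\in(0,T)$ with $\E[I_T-I_t]>0$. The first term is a function of $\sigma W_t+\sigma_0W^0_t$ which tends to $0$ at $-\infty$. The variable $\sigma W_t$ is a nondegenerate Gaussian independent of $\F^0_t$. It follows that $\Prob(\hat X_t<-r)>0$ for some $r>0$.

The functional $\mu\mapsto\int\min\{1,(x+r)^-\}\,d\mu$ is bounded and weakly continuous, and it has positive expectation at $\mathcal L(\hat X_t|\F^0_t)$. By Theorem \ref{th:floor}(i), it vanishes at the empirical measure of every Nash equilibrium with $N>C/r$.
\end{proof}

\begin{rem}
Theorems \ref{th:floor}(i) and \ref{th:fail} also hold if the empirical averages include player $i$ herself. Lemma \ref{lem:basic}(iv) is unchanged, the constant $K$ in Lemma \ref{lem:crash} can be doubled to cover her effect on $n^i$, and $c_N$ increases by $2L^2/N$.
\end{rem}

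\subsection{Convergence to the running MFG}
The set $\K(\iota)$ moves with the income, which may vanish. To compare two incomes, we invest their difference in proportion to the existing position.

Let $v\in\K(\iota)$ and $S=X^{v,\iota}+\eta$ with $\eta\in[0,1]$. Suppose that $S$ is bounded below by a positive constant. For a progressively measurable $f$ with $|f|\le1$, let $r^f$ solve $S\dot r=(f-r)\iota$ with $r_0=0$. Explicitly,
\[
r^f_t=\int_0^tf_s\,\frac{\iota_s}{S_s}\exp\Big(-\int_s^t\frac{\iota}{S}\Big)\,ds .
\]
The kernel is nonnegative with mass at most one, so $(r^f)^2\le r^{f^2}\le1$. The product rule gives
\begin{equation}\label{eq:rS}
r^f_tS_t=\int_0^tf\iota\,ds+\int_0^tr^fv\,dB .
\end{equation}

\begin{lemma}\label{lem:transport}
\begin{enumerate}
\item[(i)] If $f\ge0$, then $\E\int_0^Tr^f|v|^2\one_{\{S\le1\}}\,dt\le2\,\E\int_0^Tf\iota\,dt$.
\item[(ii)] Suppose that, for some $K_0$,
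\begin{equation}\label{eq:star}
\langle v-\bar\sigma,v'-v\rangle+K_0\,\E\Big|\int_0^T(v'-v)\,dB\Big|\ge0\quad\text{for all }v'\in\K(\iota).
\end{equation}
Then $\|r^fv\|^2\le(2+T|\bar\sigma|^2+4K_0)\,\E\int_0^Tf^2\iota\,dt$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f\ge0$ and $r=r^f$. Let $\Phi\ge0$ be convex and Lipschitz on $[0,\infty)$, with $\Phi(0)=0$ and left derivative $\Phi'$. By the It\^o--Tanaka formula,
\begin{equation}\label{eq:ito}
d\big(r\Phi(S)\big)=r\Phi'(S)v\,dB+\Big[r\Big(\Phi'(S)-\frac{\Phi(S)}S\Big)+f\frac{\Phi(S)}S\Big]\iota\,dt+r\,dA,
\end{equation}
where $A$ is the increasing second order term. The bracket is nonnegative by convexity.

(i) Take $\Phi(x)=x^2$ on $[0,1]$ and $\Phi(x)=2x-1$ for $x>1$. Then $dA=|v|^2\one_{\{S\le1\}}dt$ and $\Phi(x)\le2x$. Take expectations in \eqref{eq:ito} and use \eqref{eq:rS}.

(ii) Put $\varrho=r^{f^2}$ and $\chi=\E\int_0^Tf^2\iota\,dt$, so that $\E[\varrho_tS_t]\le\chi$. Apply \eqref{eq:ito} to $f^2$ and $\Phi(x)=(x-1)^+$. This gives
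\[
M_t:=\int_0^t\varrho\one_{\{S>1\}}v\,dB\le\varrho_t(S_t-1)^+\le X^{v,\iota}_t .
\]
Hence $v'=v-\varrho\one_{\{S>1\}}v$ belongs to $\K(\iota)$, and $\E|M_T|=2\E M_T^+\le2\chi$. Let $\Sigma=\E\int_0^T\varrho\one_{\{S>1\}}|v|^2dt$. By \eqref{eq:star},
\[
\Sigma\le|\bar\sigma|\,\E\int_0^T\varrho\one_{\{S>1\}}|v|\,dt+2K_0\chi\le\tfrac12\Sigma+\tfrac12T|\bar\sigma|^2\chi+2K_0\chi .
\]
Add (i) for $f^2$ and use $(r^f)^2\le\varrho$.
\end{proof}

Under (A4), $\J(\cdot\,;\iota,n)$ is $1$-strongly convex, with gradient given by
\[
\langle\nabla\J(v),w\rangle=\langle v-\bar\sigma,w\rangle+\E\Big[\phi_x(X^{v,\iota}_T,n)\int_0^Tw\,dB\Big].
\]
Let $\mathcal R(\iota,n)$ be its unique minimizer over $\K(\iota)$. In the filtration of $B$, let $\mathcal R_T(\iota,n)$ be its minimizer over $\K_T(\iota)$. Since $\|\nabla\J(0)\|\le C$, both minimizers have norm at most $C$, and $\J(0)-\inf_{\mathcal H^2}\J\le C$.

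\begin{prop}\label{prop:lip}
Under \emph{(A1)--(A4)},
\[
\|\mathcal R(\iota,n)-\mathcal R(\iota',n')\|\le C\|\sqrt\iota-\sqrt{\iota'}\|+\kappa\|n-n'\|,
\]
and the same holds for $\mathcal R_T$.
\end{prop}
\begin{proof}
Comparing both pairs with $(\iota\vee\iota',n)$, we may assume $\iota'=(1-f)\iota$ with $0\le f\le1$. Then
\[
\chi:=\E\int_0^Tf^2\iota\,dt\le4\|\sqrt\iota-\sqrt{\iota'}\|^2,\qquad\Big\|\int_0^Tf\iota\,dt\Big\|^2\le LT\chi .
\]
Denote the two costs by $\J,\J'$ and their minimizers by $u,u'$. Put $X=X^{u,\iota}$. We claim that there is $w$ with
\begin{equation}\label{eq:w}
\|w\|^2\le C\chi,\qquad 0\le R_t:=\int_0^tf\iota\,ds+\int_0^tw\,dB\le X_t ,
\end{equation}
for all $t$ in the running case and for $t=T$ in the terminal case.

In the running case, $u$ satisfies \eqref{eq:star} with $K_0=L$. By \eqref{eq:rS} and Lemma \ref{lem:transport}(ii), the process $r^fu$ built with $S=X+\eta$ satisfies \eqref{eq:w} with $X+\eta$ in place of $X$. Let $w$ be a weak limit point as $\eta\downarrow0$. In the terminal case, let $c=\E\int_0^Tf\iota\,dt/\E X_T$, so that $c\le\min\{1,C\sqrt\chi\}$. Martingale representation gives $w$ with $R_T=cX_T$, and \eqref{eq:w} holds because $\|X_T\|\le C$.

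By \eqref{eq:w}, $u^\sharp=u-w$ satisfies the constraint for $\iota'$, and $u'+w$ satisfies it for $\iota$. The two optimality conditions give
\[
\langle\nabla\J'(u'),u^\sharp-u'\rangle\ge0,\qquad\langle\nabla\J(u),u'-u^\sharp\rangle\ge0 .
\]
With strong convexity they imply $\|u^\sharp-u'\|^2\le\langle\nabla\J'(u^\sharp)-\nabla\J(u),u^\sharp-u'\rangle$. Hence
\[
\|u^\sharp-u'\|\le\|w\|+L\|R_T\|+\kappa\|n-n'\|,
\]
and the result follows from \eqref{eq:w}.
\end{proof}

\begin{theo}\label{th:conv}
There is $\kappa_0>0$, depending only on $L,T,a,\bar\sigma$, such that the following holds under \emph{(A1)--(A4)} with $\kappa\le\kappa_0$.
\begin{enumerate}
\item[(i)] The terminal MFG and the running MFG each have exactly one solution.
\item[(ii)] Let $(u^{*,i},X^{*,i})$ be the control and state solving the running MFG, driven by $B^i$. Every Nash equilibrium of the terminal game satisfies
\begin{equation}\label{eq:rate}
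\max_i\Big(\|u^i-u^{*,i}\|^2+\E\sup_t|X^i_t-X^{*,i}_t|^2\Big)\le\frac CN .
\end{equation}
\item[(iii)] For every $N$ there is exactly one flow-taking equilibrium. It is a $C/N$-Nash equilibrium of the terminal game and satisfies \eqref{eq:rate}.
\end{enumerate}
\end{theo}
\begin{proof}
\emph{Step 1: fixed points.} For $e=(m,n)\in\mathcal H^2\times L^2$ put $\|e\|=\|m\|+\|n\|$. Let $(\alpha,\beta)=\mathcal R(b(m),n)$ be the response of player $i$, let $X$ be its state, and put $\mathcal S^i(e)=(g(X,\alpha),X_T)$.

The function $b$ is $2\sqrt L\kappa$-Lipschitz. By Proposition \ref{prop:lip}, the control, the state and $\mathcal S^i(e)$ are therefore $C\kappa$-Lipschitz in $e$. The same holds with $\mathcal R_T$. Choose $\kappa_0$ with $C\kappa_0\le1/2$.

Solutions of either MFG correspond to fixed points of this map followed by conditional expectation given the common noise. Flow-taking equilibria correspond to solutions of $e^i=\frac1{N-1}\sum_{k\ne i}\mathcal S^k(e^k)$, $1\le i\le N$. Banach's theorem gives (i) and the first sentence of (iii).

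\emph{Step 2: comparison with the flow-taking problem.} Fix a rational profile and a player $i$. Write $\J=\J(\cdot\,;\iota^i,n^i)$ and $v^i=\mathcal R(\iota^i,n^i)$. By Lemma \ref{lem:basic}(iv) and convexity, for all $v$ and $s\in[0,1]$,
\begin{equation}\label{eq:cmp}
|J^i(v,\bu^{-i})-\J(v)|\le C/N,\qquad\J((1-s)v)\le\J(v)+Cs .
\end{equation}
Take $s=\min\{1,C_1/N\}$ with $C_1$ a large constant. Lemma \ref{lem:basic}(ii), (iv) and Proposition \ref{prop:dev} give two facts:
\begin{itemize}
\item $(1-s)v^i$ is an allowed deviation in the terminal game;
\item $(1-s)v\in\K(\iota^i)$ for every allowed deviation $v$ in the terminal game.
\end{itemize}
For the flow-taking equilibrium we have $u^i=v^i$, so
\[
J^i(\bu)=\J(v^i)\le\J((1-s)v)\le J^i(v,\bu^{-i})+C/N
\]
for every allowed $v$. Thus it is a $C/N$-Nash equilibrium.

For a Nash equilibrium of the terminal game, \eqref{eq:cmp} gives $\J(u^i)\le\J(v^i)+C/N$. In particular $\|u^i\|\le C$. By strong convexity,
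\[
\tfrac12\|(1-s)u^i-v^i\|^2\le\J((1-s)u^i)-\J(v^i)\le C/N .
\]
In both cases, therefore, $\|u^i-v^i\|\le CN^{-1/2}$.

\emph{Step 3: convergence.} Let $e^*=(m^*,n^*)$ be given by the running MFG. Conditioning a control on $B^i$ preserves $\K(b(m^*))$ and does not increase the cost. So $u^{*,i}$ is the response to $e^*$ in the $N$-player filtration too.

Given $W^0$, the pairs $\mathcal S^k(e^*)$ are independent with mean $e^*$, and $\|\mathcal S^k(e^*)\|\le C$. With $e^i=(m^i,n^i)$, Step 2 gives
\[
\|e^i-e^*\|\le\frac C{\sqrt N}+\frac1{N-1}\sum_{k\ne i}\|\mathcal S^k(e^k)-\mathcal S^k(e^*)\|\le\frac C{\sqrt N}+\frac12\max_k\|e^k-e^*\| .
\]
Thus $\max_i\|e^i-e^*\|\le CN^{-1/2}$. Steps 1 and 2 and Doob's inequality yield \eqref{eq:rate}.
\end{proof}

\subsection{Existence and uniqueness of Nash equilibria}
Exact equilibria are harder to construct. When the interaction is through states, a player affects her own future income through the other players, and her constraint set need not be convex.

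\begin{theo}\label{th:exist}
Assume \emph{(A1)--(A4)} with $\delta_0>0$ and $\kappa\le\kappa_0$, and let $\phi$ depend on $x$ only. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] (Interaction through controls) $g$ depends on $\alpha$ only.
\item[(b)] (Interaction through states) $g$ depends on $x$ only and $b=\theta(\psi^+)^5$. Here $|\psi|,|\nabla\psi|\le L$, the functions $g'$ and $\nabla\psi$ are $L$-Lipschitz, and $0<\theta\le\theta_0$ for a constant $\theta_0>0$ depending only on $L,T,a,\bar\sigma$.
\end{enumerate}
Then for $N\ge C(1+1/\delta_0)$ the terminal game has exactly one Nash equilibrium. It satisfies $X^i_t\ge0$ for all $i$ and $t$, and it satisfies \eqref{eq:rate}.
\end{theo}
\begin{proof}
By Theorems \ref{th:floor}(ii) and \ref{th:conv}(ii), it suffices to show that the running game has exactly one Nash equilibrium. In case (a), a deviation does not change the deviator's income. Nash equilibria of the running game are then the flow-taking equilibria, and Theorem \ref{th:conv}(iii) applies. Case (b) is Proposition \ref{prop:app} in the appendix.
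\end{proof}

Outside these two cases we do not know whether exact Nash equilibria exist.

\section{Application to risk management with spillovers}\label{sec:appl}
Consider $N$ firms that must be solvent at time $T$. The equity of each has natural volatility $\sigma>0$, which it can change at a quadratic cost. Each firm earns an income $\theta$ as long as the rest of the sector is healthy enough. We take $d=1$, $\sigma_0=0$, $\phi=0$ and
\[
g(x)=\frac{(x^+)^2}{1+x^2},\qquad p_0=\Prob\Big(\inf_{t\le T}\sigma W_t\ge-\frac a2\Big),\qquad m_0=\frac{p_0\,g(a/2)}2,\qquad b=\theta\psi^5 .
\]
Here $\psi:\R\to[0,1]$ is smooth, with $\psi=0$ on $(-\infty,m_0/2]$ and $\psi=1$ on $[m_0,\infty)$. For small $\theta>0$, Theorem \ref{th:exist}(b) applies.

Let $z$ solve $\E(z+\sigma W_T)^+=a+\theta T$, and let $\mathcal N$ be the standard normal distribution function.

\begin{prop}\label{prop:ex}
For small $\theta>0$ the following holds.
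\begin{enumerate}
\item[(i)] The unique solution of the terminal MFG has income $\theta$, $\hat\beta=0$ and
\[
\hat\alpha_t=\sigma\,\mathcal N\Big(\frac{z+\sigma W_t}{\sigma\sqrt{T-t}}\Big),\qquad\hat X_t=\E[(z+\sigma W_T)^+|\F_t]-\theta(T-t).
\]
\item[(ii)] Let $\pi_N=Ne^{-(N-1)p_0^2/2}$. The terminal game has a $\frac12\sigma^2T\pi_N$-Nash equilibrium which, with probability at least $1-\pi_N$, coincides with $N$ independent copies of this solution.
\item[(iii)] For large $N$ the terminal game has exactly one Nash equilibrium. It converges to the solution of the running MFG, whose cost is strictly larger than the cost $\hat J$ of the solution in (i).
\end{enumerate}
\end{prop}
\begin{proof}
(i) The variable $\xi=(z+\sigma W_T)^+$ is the projection of $a+\theta T+\sigma W_T$ on the nonnegative variables with mean $a+\theta T$. Indeed $\xi-\sigma W_T\ge z$, with equality on $\{\xi>0\}$. So $(\hat\alpha,0)$, which replicates $\xi$, is optimal for the constant income $\theta$.

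Since $0\le\hat\alpha\le\sigma$, a time change shows that $\Prob(\inf_t\hat X_t\ge a/2)\ge p_0$. Hence $\E g(\hat X_t)\ge2m_0$, and the income generated by $\hat X$ is indeed $\theta$. Uniqueness is Theorem \ref{th:conv}(i).

(ii) Let $(\hat\alpha^i,\hat X^i,\xi^i)$ be the copies driven by $W^i$, and put
\[
\tau=\inf\Big\{t:\min_i\frac1{N-1}\sum_{k\ne i}g(\hat X^k_t)\le m_0\Big\}\wedge T .
\]
Hoeffding's inequality for the events $\{\inf_t\hat X^k_t\ge a/2\}$ gives $\Prob(\tau<T)\le\pi_N$.

Let firm $i$ use $(\hat\alpha^i\one_{[0,\tau]},0)$. After $\tau$ all states are nondecreasing, and so is $g$. Every income thus remains equal to $\theta$, and $X^i_T=\E[\xi^i|\F_\tau]\ge0$. The cost is at most $\hat J+\frac12\sigma^2T\pi_N$. Since $b\le\theta$, any allowed deviation satisfies $a+\theta T+\int_0^Tv\,dB^i\ge0$. By the projection property it costs at least $\hat J$.

(iii) Existence, uniqueness and convergence follow from Theorem \ref{th:exist}(b). Since $b\le\theta$, the control $u^*$ of the running MFG lies in $\K(\theta)$. By Theorem \ref{th:fail}, $(\hat\alpha,0)$ does not. The latter is the unique minimizer over $\K_T(\theta)\supset\K(\theta)$, so $u^*$ costs strictly more.
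\end{proof}

\begin{rem}
Part (ii) shows that the running constraint is not forced by feasibility. It also shows that Theorem \ref{th:floor} can fail for $\eps_N$-Nash equilibria with exponentially small $\eps_N$. All firms would gain from a commitment to stop taking risk in a crisis, but no Nash equilibrium sustains that commitment.
\end{rem}

\begin{rem}
On $\{z+\sigma W_T<0\}$ we have $\E[\xi|\F_t]=o(T-t)$. The fraction of firms below the floor in the terminal MFG therefore tends to $\mathcal N(-z/(\sigma\sqrt T))$ as $t\uparrow T$. This limit stays away from zero as $\theta\to0$. In the Nash equilibrium the fraction is zero.

Moreover, the game with $b\equiv\theta$ has the same terminal MFG solution, and its Nash equilibrium consists of independent copies of that solution. The two drifts agree on a neighbourhood of the MFG flow. Hence the coefficients near an MFG solution do not determine whether it is the limit of Nash equilibria.
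\end{rem}

\appendix
\section{Nash equilibria for interaction through states}

\begin{prop}\label{prop:app}
In case (b) of Theorem \ref{th:exist}, the running game has exactly one Nash equilibrium for every $N\ge2$.
\end{prop}

We show that best responses exist and define a contraction. Put $F(x)=(x^+)^5$ and take $\theta\le(2L)^{-5}$. The constants $C$ do not depend on $\theta$ or $N$.

Fix a player $i$, and let $p=(u^k)_{k\ne i}$ denote controls of the others. Given a continuous adapted process $X$, solve their equations in \eqref{eq:state} with $X$ in place of $X^i$, and put $\Psi_t(X,p)=\psi(m^i_t)$. For an increment $(Y,q)$ of $(X,p)$ let
\[
\nu_t(Y,q)^2=\int_0^tY_s^2\,ds+\frac1{N-1}\sum_{k\ne i}\sup_{s\le t}\Big|\int_0^sq^k\,dB^k\Big|^2,\qquad\|q\|=\max_{k\neq i}\|q^k\| .
\]
Pathwise, we have
\begin{align}
|\Psi_t(X+Y,p)-\Psi_t(X,p)|&\le C\int_0^t|Y_s|\,ds,\label{E0}\\
|\Psi_t(X+Y,p+q)-\Psi_t(X,p)|&\le C\nu_t,\label{E1}\\
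|\Psi_t(X+Y,p+q)+\Psi_t(X-Y,p-q)-2\Psi_t(X,p)|&\le C\nu_t^2.\label{E2}
\end{align}
Indeed, $X$ enters the other states only through $I^k=\int\iota^kds$. Gronwall's lemma for the first differences of the $I^k$ gives \eqref{E0} and \eqref{E1}. For $H\in\{g,b,\psi\}$,
\[
|H(x_+)+H(x_-)-2H(x)|\le C\big(|x_++x_--2x|+|x_+-x|^2+|x_--x|^2\big).
\]
The second difference of $X^k$ equals that of $I^k$. If $d_t$ is the largest of their absolute values, then $d_t\le C\int_0^t(d_s+Y_s^2+\nu_s^2)\,ds$. This gives $d_t\le C\nu_t^2$, and hence \eqref{E2}.

A \emph{plan} is a pair $(v,\iota)$ with $v\in\mathcal H^2$ and $\iota=\theta y^5$, where $y$ is progressively measurable and $0\le y\le2L$. Put $\Psi=\Psi(X^{v,\iota},p)$. The plan is \emph{consistent} with $p$ if $y^5=F(\Psi)$. This means that $\iota$ is the actual income of player $i$ in the profile $(v,p)$. Let $V(p)$ be the infimum of $\J(v;\iota)$ over consistent plans with $X^{v,\iota}\ge0$. It is the value of her best response problem.

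A plan has \emph{defect} $D$ relative to $p$ if $D\ge0$ is adapted, continuous and nondecreasing, and
\begin{equation}\label{eq:defect}
|y^5-F(\Psi)|\le D,\qquad y^5-F(\Psi)\le Dy^3 .
\end{equation}
We shall repeatedly use the following property.
\begin{enumerate}
\item[(P)] If \eqref{eq:defect} holds, $|\Psi|,|\Psi'|\le3L$ and $|\Psi'-\Psi|\le D'$, then \eqref{eq:defect} holds for $\Psi'$ with $D+CD'$.
\end{enumerate}
For the second inequality in \eqref{eq:defect}, this is because $x\mapsto(y^5-F(x))^+$ is $5y^4$-Lipschitz.

\begin{lemma}\label{lem:corr}
Let a plan have defect $D$ relative to $p$, and let $X^{v,\iota}\ge-\eta$ with $0\le\eta<a$. Then
\[
V(p)\le\J(v;\iota)+C\sqrt\theta\,\E D_T+C\eta(1+\|v\|).
\]
\end{lemma}
\begin{proof}
Replace $v$ by $(1-s)v$ with $s\in(\eta/a,1]$. The state is then at least $sa-\eta>0$. The cost increases by at most $Cs$. By \eqref{E0} and (P), $\E D_T$ increases by at most $Cs\|v\|$. Letting $s\downarrow\eta/a$ at the end, we may therefore assume that $X=X^{v,\iota}$ is bounded below by a positive constant, and prove the bound with $\eta=0$.

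Solve the pathwise Lipschitz system
\[
X\dot r=(\iota-\tilde\iota)^+-r\iota,\qquad\dot A=(\tilde\iota-\iota)^+,\qquad\tilde X=(1-r)X+A,\qquad\tilde\iota=\theta F(\Psi(\tilde X,p)),
\]
with $r_0=A_0=0$. Then $r=r^f\in[0,1]$ for $S=X$ and $f=(1-\tilde\iota/\iota)^+\one_{\{\iota>0\}}$. By \eqref{eq:rS}, $\tilde X=X^{(1-r)v,\tilde\iota}$. So $((1-r)v,\tilde\iota)$ is a consistent plan with nonnegative state.

Let $\tilde D=D+C\int_0^\cdot|\tilde X-X|\,ds$. By \eqref{E0} and (P), $|\tilde\iota-\iota|\le\theta\tilde D$, and $f\le\tilde Dy^{-2}$ on $\{y>0\}$. Moreover,
\[
\E|\tilde X_t-X_t|\le\E[r_tX_t+A_t]=\E\int_0^t|\tilde\iota-\iota|\,ds .
\]
Gronwall's lemma gives $\E\tilde D_T\le C\,\E D_T$. So the terminal cost increases by at most $C\theta\,\E D_T$.

By convexity, the running cost increases by at most
\[
\E\int_0^Tr\big(\bar\sigma v-\tfrac12|v|^2\big)\,dt\le C\Lambda(f),\qquad\Lambda(f):=\E\int_0^Tr^f\min\{1,|v|\}\,dt .
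\]
For $j\ge0$ and $x>0$, let $f_{j,x}$ be the indicator of $\{\tilde D>x,\ 2^{-j}L<y\le2^{1-j}L\}$. Put $\pi(x)=\Prob(\tilde D_T>x)$. Then
\[
\chi_{j,x}:=\E\int_0^Tf_{j,x}\,\iota\,dt\le C\theta2^{-5j}\pi(x),\qquad r^{f_{j,x}}\le\one_{\{\tilde D_T>x\}} .
\]
We use \eqref{eq:rS} on $\{X>1\}$, and Lemma \ref{lem:transport}(i) with the Cauchy--Schwarz inequality on $\{X\le1\}$. This gives
\[
\Lambda(f_{j,x})\le T\chi_{j,x}+\big(2T\chi_{j,x}\pi(x)\big)^{1/2}\le C\sqrt\theta\,2^{-5j/2}\pi(x).
\]
Now $f\le\sum_j4^j\int_0^\infty f_{j,x}\,dx$, and $r^f$ is the integral of $f$ against a nonnegative kernel. Tonelli's theorem yields $\Lambda(f)\le C\sqrt\theta\,\E\tilde D_T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:app}]
\emph{Step 1: best responses exist and are unique.} Let $(u_\pm,\iota_\pm)$ be plans consistent with $p\pm q$, with states $X_\pm\ge0$ and costs $\J_\pm$. Their midpoint is a plan with state $X=\frac12(X_++X_-)\ge0$. Put
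\[
\Psi_\pm=\Psi(X_\pm,p\pm q),\qquad\nu=\nu\big(\tfrac12(X_+-X_-),q\big).
\]
For the midpoint, $y^5=\frac12(F(\Psi_+)+F(\Psi_-))$. Between $\Psi_-$ and $\Psi_+$ we have $F''\le Cy^3$. So by \eqref{E1},
\[
0\le y^5-F\big(\tfrac12(\Psi_++\Psi_-)\big)\le Cy^3\nu^2 .
\]
By \eqref{E2} and (P), the midpoint has defect $C\nu^2$ relative to $p$. Since $|\iota_+-\iota_-|\le C\nu$, the inequalities of Gronwall and Doob give $\E\nu_T^2\le C(\|u_+-u_-\|^2+\|q\|^2)$. For small $\theta$, Lemma \ref{lem:corr} and the convexity of $\phi$ now give
\begin{equation}\label{eq:semiconvex}
V(p)\le\tfrac12(\J_++\J_-)-\tfrac1{16}\|u_+-u_-\|^2+C\sqrt\theta\,\|q\|^2 .
\end{equation}
With $q=0$, this shows that minimizing sequences are Cauchy. The actual state depends continuously on the control, so there is a unique best response $U(p)$.

\emph{Step 2: semiconcavity of $V$.} Let $u=U(p)$, with income $\iota=\theta y^5$ and state $X$, and put $\Psi=\Psi(X,p)$. For $v'\in\K(\iota)$ and $s\in(0,1)$, the plan $(u+s(v'-u),\iota)$ has nonnegative state. By \eqref{E0} and (P), it has a defect with $\E D_T\le Cs\,\E|\int_0^T(v'-u)\,dB|$. Apply Lemma \ref{lem:corr}, divide by $s$ and let $s\to0$. This shows that $u$ satisfies \eqref{eq:star} with $K_0=C$.

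Let $S=X+\eta$ with $\eta>0$ small. Solve the pathwise Lipschitz equation
\[
S\dot r=\theta c-r\iota,\quad r_0=0,\qquad c=\min\{y^5,F(\Psi_+)-y^5\},\qquad\Psi_+=\Psi(X+rS,p+q).
\]
Then $r=r^f$ for $f=c\,y^{-5}\one_{\{y>0\}}\in[-1,1]$. Put $R=rS$ and $\nu=\nu(R,q)$. By \eqref{eq:rS}, the plans $((1\pm r)u,(1\pm f)\iota)$ have states $X\pm R\ge-\eta$.

Since $F$ is convex and nonnegative and $y^5=F(\Psi)$,
\[
y^5+c\le F(\Psi_+),\qquad y^5-c\le F(2\Psi-\Psi_+).
\]
The two gaps add up to $F(\Psi_+)+F(2\Psi-\Psi_+)-2F(\Psi)$, which is at most $C\nu^2$ by \eqref{E1}. By \eqref{E2} and (P), the two plans have defect $C\nu^2$ relative to $p\pm q$.

We have $|c|\le Cy^4|\Psi_+-\Psi|$. This follows from the mean value theorem if $|\Psi_+-\Psi|\le y$, and from $|c|\le y^5$ otherwise. Hence
\[
\chi:=\E\int_0^Tf^2\iota\,dt\le C\theta\,\E\nu_T^2 .
\]
Lemma \ref{lem:transport}(ii) and \eqref{eq:rS} give $\|ru\|^2+\sup_t\E R_t^2\le C\chi$, so that $\E\nu_T^2\le C(\chi+\|q\|^2)$. For small $\theta$ we conclude that $\chi\le C\theta\|q\|^2$ and $\E\nu_T^2\le C\|q\|^2$.

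The average cost of the two plans is at most $V(p)+\frac12\|ru\|^2+\frac L2\E R_T^2$. Apply Lemma \ref{lem:corr} to each and let $\eta\to0$. We obtain
\begin{equation}\label{eq:semiconcave}
\tfrac12\big(V(p+q)+V(p-q)\big)\le V(p)+C\sqrt\theta\,\|q\|^2 .
\end{equation}

\emph{Step 3: contraction.} Take $u_\pm=U(p\pm q)$ in \eqref{eq:semiconvex} and add \eqref{eq:semiconcave}. This gives
\[
\|U(p+q)-U(p-q)\|^2\le C\sqrt\theta\,\|q\|^2 .
\]
For $\theta\le\theta_0$ with $\theta_0$ small, the joint best response map is a contraction of $(\mathcal H^2)^N$ for the maximum norm. Its fixed point is the unique Nash equilibrium of the running game.
\end{proof}

\end{document}
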